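# A simplified bundle method with logarithmic dependence on the penalty parameter for semialgebraic two-stage problems with bounded multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic penalty smoothing makes the recourse function of a nonconvex two-stage problem upper-$C^2$, so that it can be minimized with one subgradient per iteration. A coupling violation $\delta$ calls for a penalty of order $1/\delta$. The usual analysis then gives $O(\delta^{-1}\varepsilon^{-2})$ rounds of second-stage solves to reach stationarity $\varepsilon$. We show that $O(\varepsilon^{-2}\log(1/\delta))$ rounds suffice, from any starting point, if the penalty is allowed to decrease as well as increase. We assume polynomial data, compact semialgebraic feasible sets, and a second-stage descent solver that returns stationary points with bounded multipliers. No convexity, genericity, second-order condition or global second-stage solution is required. The hidden constant depends on the dimensions, the number of scenarios, and the number and degrees of the polynomials. It is large and is not estimated. Among methods whose steps do not exceed the inverse of the upper-$C^2$ constant, the rate is optimal, and every rule with a nondecreasing penalty needs $\Omega(1/\delta)$ rounds in the worst case.

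**Keywords:** Two-stage optimization; Nonsmooth; Nonconvex; Quadratic penalty; Semialgebraic; Complexity

## 1 Introduction

We study two-stage problems in the extensive form

$$
\begin{aligned}
\underset{x,\,y}{\text{minimize}}\quad & V(x,y):=f(x)+\frac1K\sum_{i=1}^K p_i(y_i)\\
\text{subject to}\quad & W_ix=h_i(y_i),\quad y_i\in Y_i\quad(i=1,\dots,K),\qquad x\in X .
\end{aligned}
\tag{1.1}
$$

The functions are polynomials, the $W_i$ are matrices, and the sets are compact and semialgebraic. Nonconvex, complementarity and bounded integrality constraints are all allowed. A decomposition method alternates between a first-stage step and an *evaluation*, in which each of the $K$ second-stage problems is solved once. Evaluations are the expensive operation, so we count them.

Suppose that the second-stage solver returns stationary points, does not increase its objective, and produces multipliers of norm at most $2\kappa$. Our main result, Theorem 3.5, is that a point with stationarity residual $\varepsilon$ and coupling violation $\delta$ is found within

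$$
C\,\frac{G^2}{\varepsilon^2}\,\log_2\frac{2\Delta}{\kappa\delta}
\tag{1.2}
$$

evaluations, for $\varepsilon\le G$ and $\kappa\delta\le\Delta$. Here $\Delta$ bounds the range of the cost and $G$ is the gradient scale in (2.4). The constant $C$ depends only on the size of the description of the problem, including $K$. It does not depend on the coefficients, so the bound does not deteriorate near degenerate instances.

### 1.1 Decomposition in power grid optimization

Problem (1.1) models security-constrained AC optimal power flow (SCACOPF), with one scenario per contingency. Wang and Petra [1] move the coupling constraints into the second-stage objective with a quadratic penalty $\mu$. They observe that the resulting recourse function is upper-$C^2$, and they prove convergence of a simplified bundle method whose model uses a single subgradient; see also [2]. The upper-$C^2$ constant is proportional to $\mu$, so the descent inequality yields $O(\mu\varepsilon^{-2})$ evaluations. Their SCACOPF experiment takes $\mu=10^9$. This raises the question of whether the smoothing must cost a factor of $\mu$. Under our assumptions, (1.2) shows that a factor of $\log\mu$ suffices.

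Li and Cui [3] prove convergence of a decomposition method based on partial Moreau envelopes. Lou, Luo, Wächter and Wei [4] use barrier smoothing and local second-stage solutions. The closest complexity result that we know is for the two-level method of Sun and Sun [5]. For $\delta=\varepsilon$ it takes $O(\varepsilon^{-4})$ iterations, or $O(\varepsilon^{-3})$ with bounded multipliers, and it does not assume semialgebraic data. Exact-penalty methods such as [6] attain $O(\varepsilon^{-2})$ outer iterations under regularity assumptions, but on (1.1) their subproblems couple all scenarios. Decreasing a penalty parameter is not a new idea [7]. We know of no earlier global bound for decomposition of (1.1) that is logarithmic in $1/\delta$.

### 1.2 Nonsmooth optimization

The unsmoothed recourse function can have both convex and concave kinks. For general Lipschitz functions, the related problem of $(\delta,\varepsilon)$-Goldstein stationarity takes on the order of $\delta^{-1}\varepsilon^{-3}$ gradient evaluations [8, 9]. The lower bound in [9] uses dimensions that grow with the accuracy. For semialgebraic functions, Chzhen and Schechtman [10] obtain finite-time rates for subgradient descent. Davis and Jiang [11] and Kong and Lewis [12] obtain nearly linear convergence near minimizers with quadratic growth and an active-manifold structure. Our bound is polynomial in $1/\varepsilon$, but it is global and needs no such structure.

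We borrow three ideas:

- Requiring descent at a prescribed slope comes from Ekeland's principle [13]. Slope thresholds that vary with the scale appear in flow-trapping methods [14, 15].
- Comparing a function with its radial derivative, and finding finitely many limiting values, comes from the proof of the gradient conjecture by Kurdyka, Mostowski and Parusiński [16].
- Bounding a set of nearly critical values comes from Yomdin's quantitative Sard theorem [17].

The new ingredients are Proposition 2.7, an estimate that is uniform over base points, scales and penalty parameters, and a penalty update built around it.

Section 2 states the assumptions and proves this estimate. Section 3 presents and analyzes the algorithm. Section 4 proves the two lower bounds, and Section 5 discusses the limits of the result.

## 2 Problem description, preliminaries and smoothing

Write $Y=Y_1\times\dots\times Y_K$, and let $n$ be the dimension of $x$.

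**Assumption 2.1.** The maps $f,p_i,h_i$ are polynomial. The sets $X,Y_i$ are nonempty and compact, and each is a Boolean combination of polynomial equations and inequalities.

The problem has *format* $N$ if $N$ bounds $K$, all dimensions, and the number and degrees of all these polynomials. The letter $C$ denotes constants that depend only on $N$ and may change from line to line.

### 2.1 Preliminaries and notation

The norm $\|\cdot\|$ is Euclidean, and $\nabla h_i$ is the transposed Jacobian. We write $\hat N_S(z)$ for the regular normal cone to $S$ at $z$ [18, Definition 6.3]. A point $z\in S$ is *stationary* for a smooth function $\psi$ on $S$ if $-\nabla\psi(z)\in\hat N_S(z)$. Local minimizers and KKT points are stationary. If $z(t)$ is a $C^1$ curve in $S$ on an open interval, then

$$
\langle\nu,z'(t)\rangle=0\qquad\text{for all }\nu\in\hat N_S(z(t)),
\tag{2.1}
$$

because both $z'(t)$ and $-z'(t)$ are tangent to $S$.

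We call $(x,y)\in X\times Y$ an *$(\varepsilon,\delta)$-KKT point* of (1.1) if there are multipliers $\lambda_i$ such that

$$
\begin{gathered}
\|W_ix-h_i(y_i)\|\le\delta,\qquad \nabla h_i(y_i)\lambda_i-\nabla p_i(y_i)\in\hat N_{Y_i}(y_i)\qquad(i=1,\dots,K),\\
\operatorname{dist}\Big(-\nabla f(x)-\frac1K\sum_iW_i^T\lambda_i,\ \hat N_X(x)\Big)\le\varepsilon .
\end{gathered}
\tag{2.2}
$$

A *semialgebraic family* is the collection of fibers of one semialgebraic set. We use the following standard facts [19, Chapters 3, 6 and 7], [20, Chapter 2]. "Boundedly many" means that the number is bounded uniformly over the family.

- **(F1)** First-order formulas in semialgebraic sets define semialgebraic sets. Each member of a semialgebraic family of subsets of $\mathbb R$ is a union of boundedly many points and intervals.
- **(F2)** For a semialgebraic family of sets $S\subset\mathbb R\times\mathbb R^m$, the projection of $S$ to $\mathbb R$ splits into boundedly many points and open intervals. Over each interval, $S$ contains the graph of a $C^1$ map with monotone coordinates.
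- **(F3)** Each member of a semialgebraic family of planar sets with bounded vertical fibers splits into boundedly many cells. A cell either lies over a point, or lies over an open interval and is the graph of a monotone $C^1$ function or the band between two such graphs.
- **(F4)** A nonincreasing semialgebraic function $\Theta:(0,\frac12]\to\mathbb R$ satisfies $\Theta(\theta)\le\theta^{-m}$ for some $m$.

The functions in (F2) and (F3) can be chosen from one semialgebraic family.

The *logarithmic length* of $E\subset(0,\infty)$ is $\ell(E)=\int_E dt/t$. Below, points count as intervals. The next lemma is proved in Appendix A.

**Lemma 2.2.** *Consider a semialgebraic family of monotone $C^1$ functions $\varphi:I\to[-1,1]$ on open intervals $I\subset(0,\infty)$. There is a constant $c$ such that, for every member and every $\theta\in(0,\frac12]$, the set $E=\{t\in I:t|\varphi'(t)|\ge\theta\}$ is a union of at most $c$ intervals, and*

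$$
\ell(E)\le c\ln(1/\theta),\qquad \int_{I\setminus E}|\varphi'(t)|\,dt\le c\sqrt\theta .
$$

### 2.2 Smoothing of the second stage

Following [1, Section 2.2], the smoothed second-stage problem is

$$
\underset{y_i\in Y_i}{\text{minimize}}\quad p_i(y_i)+\mu\|W_ix-h_i(y_i)\|^2 .
\tag{2.3}
$$

**Assumption 2.3.** There is $\kappa>0$ with the following property. Given $x\in X$, $\mu>0$ and a starting point in $Y_i$, the second-stage solver returns a stationary point $y_i$ of (2.3). Its objective value is no larger than that of the starting point, and

$$
\mu\|W_ix-h_i(y_i)\|\le\kappa .
$$

Thus the multiplier $\lambda_i=2\mu(W_ix-h_i(y_i))$ has norm at most $2\kappa$. The returned point need not depend continuously or semialgebraically on the input.

**Lemma 2.4.** *The bound $\mu\|W_ix-h_i(y_i)\|\le\kappa$ holds in each of the following cases.*

1. *(Calmness.) The point $y_i$ solves (2.3) globally, and the unsmoothed recourse value $r_i(x)=\min\{p_i(z):z\in Y_i,\ h_i(z)=W_ix\}$ satisfies $r_i(x)\le p_i(z)+\kappa\|W_ix-h_i(z)\|$ for all $z\in Y_i$.*
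2. *(Penalized slacks.) The point $y_i=(z,u,\tau)$ is stationary, where $h_i=\tilde h(z)+u$, $p_i=\tilde p(z)+\kappa\tau$, $Y_i=\{z\in\tilde Y,\ \|u\|\le\tau\le R\}$, and $R\ge\max_{X\times\tilde Y}\|W_ix-\tilde h(z)\|$.*

*Proof.* Let $e=\|W_ix-h_i(y_i)\|$. In case 1,

$$
p_i(y_i)+\mu e^2\le r_i(x)\le p_i(y_i)+\kappa e .
$$

In case 2 the problem is convex in $(u,\tau)$ for fixed $z$, so $(u,\tau)$ is optimal for that $z$. Comparison with the slack $W_ix-\tilde h(z)$ gives $\kappa\tau+\mu e^2\le\kappa(\tau+e)$. In both cases $\mu e\le\kappa$. ∎

Let $L_f$ be a Lipschitz constant of $\nabla f$ on the convex hull of $X$. Fix positive numbers $\Delta$ and $G$ with

$$
\Delta\ge\max_{X\times Y}V-\min_{X\times Y}V,\qquad
G\ge\max_X\|\nabla f\|+2\kappa\max_i\|W_i\|,\qquad G^2\ge L_f\Delta .
\tag{2.4}
$$

We parametrize the penalty by $\sigma=\kappa^2/\mu$, which has the units of cost, and set

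$$
\Psi_\sigma(x,y)=V(x,y)+\frac{\kappa^2}{\sigma K}\sum_i\|W_ix-h_i(y_i)\|^2 .
$$

An *evaluation at $(x,\sigma)$* replaces each $y_i$ by the solver's output for $\mu=\kappa^2/\sigma$, using the current $y_i$ as the starting point. After an evaluation,

$$
\|W_ix-h_i(y_i)\|\le\frac\sigma\kappa,\qquad 0\le\Psi_\sigma-V\le\sigma,\qquad |\partial_\sigma\Psi_\sigma|\le1,\qquad \|\nabla_x\Psi_\sigma\|\le G .
\tag{2.5}
$$

For $\sigma\le\Delta$ we have $L_f/2+\mu\max_i\|W_i\|^2\le G^2/\sigma$. Hence, for $x,x+d\in X$,

$$
\Psi_\sigma(x+d,y)\le\Psi_\sigma(x,y)+\langle\nabla_x\Psi_\sigma(x,y),d\rangle+\frac{G^2}\sigma\|d\|^2 .
\tag{2.6}
$$

With global second-stage solutions, (2.6) gives the upper-$C^2$ inequality of [1].

### 2.3 Nearly stationary points at different scales

A *certificate* is a tuple $(x,y,v,q,w)$ obtained as follows. Take $x,x^+\in X$ and $\sigma>0$. Let each $y_i$ be stationary for (2.3) at $x$ with $\mu=\kappa^2/\sigma$, and suppose that $\|W_ix-h_i(y_i)\|\le\sigma/\kappa$. Take $\nu\in\hat N_X(x^+)$ with $\|\nu\|\le2G$. Then put

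$$
v=V(x,y),\qquad q=\nabla_x\Psi_\sigma(x,y)+\nu,\qquad w=\big(\Psi_\sigma(x,y)-v,\ \sigma,\ 2G(x^+-x)\big).
$$

The vector $q$ acts as a gradient of the cost, and $w$ collects the errors. We use the norm $\|w\|_*=|w_1|+|w_2|+\|w_3\|$. By (F1), the certificate sets of all problems of format $N$ form finitely many semialgebraic families. Their parameters are the coefficients of the problem, $\kappa$ and $G$.

**Lemma 2.5.** *Along every $C^1$ curve of certificates on an open interval,*

$$
|v'-\langle q,x'\rangle|\le\|w'\|_* .
\tag{2.7}
$$

*Proof.* Differentiate $v+w_1=\Psi_{w_2}(x,y)$. The term containing $y'$ vanishes by stationarity and (2.1). The curve $x^+=x+w_3/(2G)$ lies in $X$, so (2.1) also gives $\langle\nu,x'\rangle=-\langle\nu,w_3'\rangle/(2G)$. Therefore

$$
v'-\langle q,x'\rangle=-w_1'+(\partial_\sigma\Psi_\sigma)\,w_2'+\frac{\langle\nu,w_3'\rangle}{2G}.
$$

Now use $|\partial_\sigma\Psi_\sigma|\le1$ and $\|\nu\|\le2G$. ∎

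Fix a base pair $(\bar x,\bar v)\in\mathbb R^n\times\mathbb R$, a number $\varepsilon>0$, and $\theta\in(0,\frac18]$. We treat them as further parameters of the family, so no constant depends on them. The *scale* of a certificate is $a=|v-\bar v|$. A subset of $(0,\infty)$ is *thin* if it is covered by $C$ intervals of logarithmic length at most $C\ln(1/\theta)$.

The next lemma says that Euler's identity for positively homogeneous functions holds approximately, except on a thin set of scales.

**Lemma 2.6.** *There is a thin set $E$ with the following property. If a certificate has scale $a\in(0,\infty)\setminus E$ and satisfies*

$$
\|q\|\le\varepsilon,\qquad\varepsilon\|x-\bar x\|\le8a,\qquad\|w\|_*\le\theta a,
\tag{2.8}
$$

*then $|v-\bar v-\langle q,x-\bar x\rangle|<2\theta a$.*

*Proof.* Let $E$ be the set of positive scales of certificates that satisfy (2.8) and violate the conclusion. Replace $x$ and $w$ by

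$$
u=\frac{\varepsilon(x-\bar x)}{8a},\qquad\omega=\frac wa ,
$$

whose coordinates lie in $[-1,1]$. By (F2), $E$ consists of at most $C$ points and open intervals. On each interval there is a $C^1$ curve of such certificates, parametrized by $a$, along which the coordinates of $u$ and $\omega$ are monotone.

The sign of $v-\bar v$ is constant on this curve. Hence

$$
av'=v-\bar v,\qquad ax'=x-\bar x+\frac{8a^2}{\varepsilon}u',\qquad aw'=w+a^2\omega' .
$$

Multiplying (2.7) by $a$ gives

$$
2\theta a\le|v-\bar v-\langle q,x-\bar x\rangle|\le\theta a+8a^2\|u'\|+a^2\|\omega'\|_* .
$$

So at each $a$ in the interval, some coordinate $\varphi$ of $(u,\omega)$ satisfies $a|\varphi'(a)|\ge\theta/(9n+2)$. Lemma 2.2 shows that $E$ is thin. ∎

We now bound the number of certificates whose gradient is essentially no larger than the slope of the chord to the base, when both their scales and their slopes are separated.

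**Proposition 2.7.** *There is a constant $C_0$, depending only on $N$, with the following property. Suppose that $M$ certificates, with scales $a_l$, and numbers $s_l\in[\varepsilon/4,\varepsilon]$ satisfy:*

1. *$\|q_l\|\le s_l$, $\ s_l\|x_l-\bar x\|\le(1+\theta)a_l$, and $\|w_l\|_*\le\theta a_l$;*
2. *$|s_l-s_{l'}|>C_0\sqrt\theta\,\varepsilon$ whenever $l\ne l'$;*
3. *$c\,2^{-k_l}\le a_l\le32c\,2^{-k_l}$ for some $c>0$ and distinct integers $k_l$.*

*Then $M\le C_0\ln(1/\theta)$.*

*Proof.* Let $Z$ be the set of pairs $(a,s)\in(0,\infty)\times[\varepsilon/4,\varepsilon]$ for which some certificate of scale $a$ satisfies condition 1 with the number $s$. Such certificates satisfy (2.8). Let $E$ be the set in Lemma 2.6.

*Step 1: for $a\notin E$, the fiber $Z_a$ has measure at most $C\sqrt\theta\,\varepsilon$.*

For a certificate associated with $(a,s)\in Z$, put $\xi=(x-\bar x)/(v-\bar v)$. Lemma 2.6 gives $\langle q,\xi\rangle\ge1-2\theta$. Together with condition 1, this yields

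$$
1-2\theta\le s\|\xi\|\le1+\theta,\qquad
\|s\xi-q/s\|^2\le(1+\theta)^2-2(1-2\theta)+1\le9\theta .
\tag{2.9}
$$

By (F2), $Z_a$ consists of at most $C$ points and open intervals. On each interval there is a $C^1$ curve of associated certificates, parametrized by $s$, along which the coordinates of $\xi$ and $w$ are monotone.

The value $v$ is constant on this curve, so (2.7) gives $|\langle q,\xi'\rangle|\le\|w'\|_*/a$. Using (2.9) and $s\ge\varepsilon/4$, we obtain

$$
\varepsilon^2|\langle\xi,\xi'\rangle|\le\frac{16\|w'\|_*}{a}+12\sqrt\theta\,\varepsilon\|\xi'\| .
$$

Since the coordinates are monotone and bounded as in (2.8),

$$
\int\|w'\|_*\,ds\le2(n+2)\theta a,\qquad\int\varepsilon\|\xi'\|\,ds\le16n .
$$

Thus $\varepsilon^2\|\xi\|^2$ varies by at most $C\sqrt\theta$ on the interval. By (2.9) it differs from $\varepsilon^2/s^2$ by at most $64\theta$. The derivative of $\varepsilon^2/s^2$ has absolute value at least $2/\varepsilon$ for $s\le\varepsilon$. Hence the interval has length at most $C\sqrt\theta\,\varepsilon$.

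*Step 2: outside a thin set of scales, $Z$ lies in $C$ horizontal strips of height $C\sqrt\theta\,\varepsilon$.*

Decompose $Z$ by (F3). The cells over points contribute only $C$ scales, which we discard. Consider a cell over an interval $I$, and let $\varphi:I\to[\varepsilon/4,\varepsilon]$ be its defining function or its lower boundary. By Step 1, every point $(a,s)$ of the cell with $a\notin E$ satisfies $|s-\varphi(a)|\le C\sqrt\theta\,\varepsilon$.

Apply Lemma 2.2 to $\varphi/\varepsilon$. After a thin set is removed, $I$ consists of at most $C$ intervals, and $\varphi$ varies by at most $C\sqrt\theta\,\varepsilon$ on each. This proves the claim.

*Step 3: counting.*

For $C_0$ large, condition 2 allows at most one pair $(a_l,s_l)$ in each strip. The scales of all other pairs lie in a thin set. By condition 3, an interval of logarithmic length $L$ contains $a_l$ for at most $6+L/\ln2$ indices. Hence $M\le C\ln(1/\theta)$, and we enlarge $C_0$ if necessary. ∎

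## 3 Simplified bundle algorithm with a nonmonotone penalty

### 3.1 Algorithm description

Let $0<\varepsilon\le G$ and $0<\kappa\delta\le\Delta$. The *levels* $k=0,\dots,J$ are given by

$$
J=\Big\lfloor\log_2\frac{2\Delta}{\kappa\delta}\Big\rfloor,\qquad\sigma_k=2^{J-k}\,\frac{\kappa\delta}2 .
$$

Then $\Delta/2<\sigma_0\le\Delta$, and the penalty doubles from one level to the next. For an integer $M\ge16$, set

$$
\Gamma=\frac\varepsilon{4M},\qquad\eta=\varepsilon M^{-5},\qquad\gamma=\varepsilon M^{-12},\qquad B=M^{14}.
\tag{3.1}
$$

Suppose an evaluation at $(x,\sigma)$ has been made, and let $s>0$ be a prescribed *slope*. Put $g=\nabla_x\Psi_\sigma(x,y)$, $\alpha=4G^2/\sigma$ and $\rho=\gamma^2/(8\alpha)$. The first-stage subproblem is

$$
\underset{d:\ x+d\in X}{\text{minimize}}\quad\langle g,d\rangle+\frac\alpha2\|d\|^2+P(d),\qquad P(d)=\sqrt{s^2\|d\|^2+\rho^2}-\rho .
\tag{3.2}
$$

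We may use any stationary point $d$ whose objective value is at most zero, the value at $d=0$. A global minimizer is one such point. Since $\nabla P(d)$ is a nonnegative multiple of $d$, the step is stationary on $X$ for the one-subgradient model of [1], with a quadratic coefficient of at least $\alpha$.

The variables $x$, $y$ and the accumulated decrease $T$ are global. All other variables are local to a call.

**Algorithm 1: Run$(k,s)$**

1. Set $\sigma=\sigma_k$ and $\Psi_0=\Psi_\sigma(x,y)$.
2. Evaluate at $(x,\sigma)$, and set $A=\Psi_0-\Psi_\sigma(x,y)$.
3. If $A\ge B\sigma$, add $A$ to $T$ and return *success*.
4. Compute $d$ from (3.2). If $\alpha\|d\|\le\gamma$, add $A$ to $T$ and return *stall*.
5. Set $x\leftarrow x+d$ and go to step 2.

We call the final value of $A$ the *gain* of the run, and $\sigma_k$ its *weight*.

**Algorithm 2: Escape$(j,s,D)$**

1. Set $k=j$ and $b=0$.
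2. *(Increase the penalty.)* Set $T_0=T$ and call Run$(k,s)$.
   - If it stalls and $k=J$, **stop** and output $(x+d,y)$, where $d$ is the last step computed.
   - If it stalls and $k<J$, set $k\leftarrow k+1$ and repeat step 2.
3. *(Decrease the penalty.)* While $k>j$:
   - Set $k\leftarrow k-1$.
   - If $T-T_0<B\sigma_k$, call Run$(k,s)$.
   - If this run was made and stalled, set $b\leftarrow b+1$. Then **abort** if $b=M$ or $D=M$. Otherwise call Escape$(k+1,s+\Gamma,D+1)$, and afterwards set $s\leftarrow s-\eta$.

**The method.** Fix any $(x_0,y_0)\in X\times Y$, and make one *attempt* for each of $M=16,32,64,\dots$ An attempt starts from $(x_0,y_0)$, evaluates once at $(x_0,\sigma_0)$, sets $T=0$, and calls Escape$(0,\varepsilon/2,1)$. An abort ends the attempt. A stop ends the method. The format $N$ need not be known.

Step 2 is classical penalty continuation. If a larger penalty reveals a way down, step 3 lowers the penalty again, so that the steps grow geometrically. A stall during this phase is handled by a nested call. The changes in $s$ separate the slopes at these stalls, which lets Proposition 2.7 bound their number.

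### 3.2 Convergence analysis

Assumptions 2.1 and 2.3 hold throughout this section, and the lemmas concern a single attempt. The *own runs* of a call to Escape are those it makes directly. Its *depth* is $D$.

**Lemma 3.1.**

1. *Every run within a call with initial slope $s_0$, including its nested calls, has slope at least $s_0-M\eta$. All slopes lie in $[\varepsilon/4,3\varepsilon/4]$.*
2. *The level increases by at most one from each run to the next.*
3. *Consider a call Escape$(j,\cdot,D)$, finished or not, and a level $k\ge j$. Its own runs at levels $\ge k$, together with all runs in its nested calls with first argument $>k$, have total weight at most $4(M-D+1)\sigma_k\le4M\sigma_k$.*

*Proof.* The depth never exceeds $M$, and each call lowers its slope at most $M-1$ times. Also $\Gamma\ge2M\eta$. Downward induction on depth shows that a nested call never uses a slope below its caller's current slope. This gives the lower bounds in part 1. The upper bound is $\varepsilon/2+(M-1)\Gamma$.

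The level increases only when step 2 is repeated or a nested call begins, and then by one. This is part 2.

For part 3, a call makes at most two own runs per level. Those at levels $\ge k$ therefore weigh at most $4\sigma_k$. Its nested calls have distinct first arguments, and there are none if $D=M$. By downward induction on $D$, those with first argument $>k$ weigh at most $4(M-D)\sum_{k'>k}\sigma_{k'}\le4(M-D)\sigma_k$. ∎

**Lemma 3.2.** *A run with weight $\sigma$ and slope $s$ uses at most $32M^{38}(G/\varepsilon)^2+2$ evaluations. Its gain $A$ satisfies*

$$
A\ge s\|x_{\rm end}-x_{\rm start}\|,\qquad|V_{\rm start}-V_{\rm end}-A|\le4\sigma .
\tag{3.3}
$$

*If it stalls, then $A<B\sigma$, and there is a certificate at its final $(x,y)$ with $\|q\|\le s+\gamma$ and $\|w\|_*\le3\sigma$.*

*Proof.* Inequality (2.6) and the nonpositive model value give

$$
\Psi_\sigma(x+d,y)\le\Psi_\sigma(x,y)-P(d)-\frac\alpha4\|d\|^2 .
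$$

We have $P(d)\ge s\|d\|-\rho$. A step is taken only if $\alpha\|d\|>\gamma$, and then $\frac\alpha4\|d\|^2\ge2\rho$. So each step lowers $\Psi_\sigma$ by at least $s\|d\|+\rho$. Evaluations do not increase $\Psi_\sigma$. This proves the first inequality in (3.3). It also proves the count, because $B\sigma/\rho=32M^{38}(G/\varepsilon)^2$.

By Lemma 3.1(2) and the initialization, the evaluation before the run had parameter at most $2\sigma$. The residual bound in (2.5) then gives $0\le\Psi_\sigma-V\le4\sigma$ at the start. At the end, $0\le\Psi_\sigma-V\le\sigma$. The second inequality in (3.3) follows.

At a stall, step 3 of Algorithm 1 shows that $A<B\sigma$. Stationarity in (3.2) gives

$$
\nu:=-g-\alpha d-\nabla P(d)\in\hat N_X(x+d).
$$

Since $\|\nabla P\|\le s$, we get $\|g+\nu\|\le s+\gamma\le G$, and so $\|\nu\|\le2G$. Take $x^+=x+d$. The three parts of $w$ have norms at most $\sigma$, $\sigma$ and $2G\gamma/\alpha\le\sigma$. ∎

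**Lemma 3.3.** *At a stall at level $k$ in step 3 of Escape,*

$$
\tfrac12B\sigma_k\le T-T_0\le2B\sigma_k .
\tag{3.4}
$$

*The outermost call never returns. Hence each attempt ends with a stop or an abort.*

*Proof.* We claim that $T-T_0\ge B\sigma_k$ when step 2 ends at level $k$, and also after the pass of step 3 at level $k$. In particular, a call with first argument $j$ that returns has increased $T$ by at least $B\sigma_j$.

Argue by induction in order of execution. The claim is immediate after a successful run or a skipped level. In the remaining case, the previous level gave $T-T_0\ge B\sigma_{k+1}$, and the nested call adds at least $B\sigma_{k+1}$. These sum to $B\sigma_k$, and all gains are nonnegative.

The claim at level $k+1$ gives the lower bound in (3.4). For the upper bound, $T-T_0<B\sigma_k$ before the run, and a stalled run gains less than $B\sigma_k$.

If the outermost call returned, (3.3) and Lemma 3.1(3) would show that $V$ had decreased by at least $(B-16M)\sigma_0>\Delta$. This contradicts (2.4). All loops and runs are finite and the depth is bounded, so the attempt must stop or abort. ∎

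**Lemma 3.4.** *There is $M_0$, depending only on $N$, such that no attempt with $M\ge M_0$ aborts.*

*Proof.* Choose $M_0$ so that every $M\ge M_0$ satisfies

$$
M>64C_0^2,\qquad M>11C_0\ln M .
\tag{3.5}
$$

We first record an estimate. Consider a stretch of consecutive runs with all slopes at least $s$, total weight at most $4M\sigma_k$, and total gain $A\in[\frac12B\sigma_k,7B\sigma_k]$. Let $a$ be the decrease of $V$ over the stretch, and let $R$ be the distance between its first and last $x$. Summing (3.3) gives $sR\le A$ and $|a-A|\le16M\sigma_k$. By (3.1) and $M\ge16$,

$$
\tfrac14B\sigma_k\le a\le8B\sigma_k,\qquad sR\le(1+4M^{-12})a,\qquad3\sigma_k\le M^{-11}a .
\tag{3.6}
$$

Suppose now that the attempt aborts.

*Case 1: $b=M$.* One call, with initial slope $s_0$, has stalled $M$ times in step 3. These stalls occur at distinct levels $k_l$, with slopes $\hat s_l=s_0-(l-1)\eta$. Take as base $(\bar x,\bar v)$ the values of $x$ and $V$ at the start of the successful run in step 2 of this call.

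Consider the stretch from the base to the $l$th stall. Its slopes are at least $\hat s_l$, because nested calls do not go below their caller's current slope. Its weight is at most $4M\sigma_{k_l}$ by Lemma 3.1(3), and its gain satisfies (3.4). So (3.6) applies.

Put $s_l=\hat s_l+\gamma\le(1+4M^{-12})\hat s_l$ and $\theta=M^{-11}$. Since $(1+4M^{-12})^2\le1+\theta$, the certificates from Lemma 3.2 satisfy conditions 1 and 3 of Proposition 2.7. The numbers $s_l$ lie in $[\varepsilon/4,\varepsilon]$, and by (3.5) they are separated by $\eta>C_0\sqrt\theta\,\varepsilon$. The proposition gives $M\le11C_0\ln M$, contrary to (3.5).

*Case 2: $D=M$.* There are $M$ active nested calls. Let the call of depth $l$ have initial slope $\hat s_l$, and let $k_l$ be the level of its latest stall in step 3. Then

$$
k_{l+1}\ge k_l+1,\qquad\hat s_{l+1}\ge\hat s_l-M\eta+\Gamma\ge\hat s_l+\frac\varepsilon{8M}.
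$$

Take as base the values of $x$ and $V$ at the abort. Call $l$ also stalled at level $k_l$ earlier, during step 2, with slope $\hat s_l$. We use the certificate from that earlier stall.

Consider the stretch from the earlier stall to the abort. By Lemma 3.1, its slopes are at least $\hat s_l-M\eta\ge\varepsilon/4$, and its weight is at most $4M\sigma_{k_l}$. By (3.4), its gain is at least $\frac12B\sigma_{k_l}$. For an upper bound, split the gain into three parts:

- The remaining stalls in step 2 of call $l$ gain at most $B\sum_{k>k_l}\sigma_k\le B\sigma_{k_l}$.
- For each $m>l$, the stalls in step 2 of call $m$ gain at most $B\sigma_{k_{m-1}}$.
- For each $m\ge l$, the gain from the start of the successful run in step 2 of call $m$ to its latest stall is at most $2B\sigma_{k_m}$, by (3.4).

Since $\sum_{m\ge l}\sigma_{k_m}\le2\sigma_{k_l}$, the total is at most $7B\sigma_{k_l}$. So (3.6) applies again.

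Put $s_l=\hat s_l+\gamma\le(1+5M^{-4})(\hat s_l-M\eta)$ and $\theta=M^{-3}$. Since $(1+5M^{-4})(1+4M^{-12})\le1+\theta$, conditions 1 and 3 of Proposition 2.7 hold. The numbers $s_l$ lie in $[\varepsilon/4,\varepsilon]$, and by (3.5) they are separated by $\varepsilon/(8M)>C_0\sqrt\theta\,\varepsilon$. Thus $M\le3C_0\ln M$, again contrary to (3.5). ∎

**Theorem 3.5.** *Let problem (1.1) have format $N$ and satisfy Assumptions 2.1 and 2.3. Let $\Delta$ and $G$ satisfy (2.4), and let $0<\varepsilon\le G$ and $0<\kappa\delta\le\Delta$. From any starting point in $X\times Y$, the method outputs an $(\varepsilon,\delta)$-KKT point, with multipliers $\|\lambda_i\|\le2\kappa$, after at most*

$$
C\,\frac{G^2}{\varepsilon^2}\,\log_2\frac{2\Delta}{\kappa\delta}
$$

*evaluations and at most as many first-stage subproblems. The constant $C$ depends only on $N$.*

*Proof.* In one attempt, each call makes at most $M-1$ nested calls, and the depth is at most $M$. So there are at most $M^M$ calls, each with at most $2(J+1)$ own runs. By Lemma 3.2, the attempt uses at most

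$$
1+2M^M(J+1)\big(32M^{38}(G/\varepsilon)^2+2\big)
$$

evaluations. By Lemmas 3.3 and 3.4, the method stops in an attempt with $M\le\max(16,2M_0)$. Summing over the attempts and using $J\ge1$ gives the bound.

The output comes from a stall at level $J$. Put $\sigma=\sigma_J=\kappa\delta/2$ and $\lambda_i=2(\kappa^2/\sigma)(W_ix-h_i(y_i))$. Assumption 2.3 gives $\|\lambda_i\|\le2\kappa$ and the second-stage inclusion in (2.2). Since $\|d\|\le\gamma\sigma/(4G^2)$ and $\|W_i\|\le G/(2\kappa)$,

$$
\|W_i(x+d)-h_i(y_i)\|\le\frac\sigma\kappa+\frac\sigma{8\kappa}\le\delta .
$$

With $\nu\in\hat N_X(x+d)$ from the proof of Lemma 3.2,

$$
\Big\|\nabla f(x+d)+\frac1K\sum_iW_i^T\lambda_i+\nu\Big\|\le s+\gamma+L_f\|d\|\le\frac{3\varepsilon}4+\frac{5\gamma}4\le\varepsilon .
$$

Hence $(x+d,y)$ satisfies (2.2). ∎

### 3.3 Application to SCACOPF

In rectangular voltage coordinates, the power flow equations and line limits are polynomial. Generator response rules stated through complementarity conditions are semialgebraic, and so are epigraph formulations of piecewise linear costs. Such models satisfy Assumption 2.1 when all variables are bounded.

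If the coupling constraints carry penalized slacks, Lemma 2.4(2) gives the multiplier bound at every stationary point. Theorem 3.5 then applies to the model with slacks, for any warm-started descent solver that returns stationary points. The solver may jump between branches of local solutions.

## 4 Examples

Both examples have $f=0$, $K=2$, $W_i=I$ and convex $X$. The second-stage variables are $y_i=(z_i,\tau_i)$, with $h_i(y_i)=z_i\in X$, and (2.3) is solved globally. The smoothed recourse then satisfies the upper-$C^2$ inequality with constant $2\mu$.

A *safe-step method* is any iteration

$$
x_{t+1}=x_t-\frac{g_t}{\alpha_t},\qquad g_t=2\mu_t\Big(x_t-\frac{z_1+z_2}2\Big),\qquad\alpha_t\in[2\mu_t,\infty],
$$

where $z_1,z_2$ come from an evaluation at $x_t$ with penalty $\mu_t$. The rules for $\mu_t$ and $\alpha_t$ are arbitrary. The point $x_{t+1}$ lies between $x_t$ and $(z_1+z_2)/2$. On these problems, each attempt of our method is a safe-step method, because $\alpha\ge16\mu$. Methods that extrapolate or take longer steps are not covered by this section.

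### Example 1 (The penalty must be allowed to decrease)

Let $0<\delta\le\frac16$, $X=[-1,1]$ and $x_0=\frac12$. Define

$$
\begin{aligned}
Y_1&=\{|z|\le1,\ \max(3(z+3\delta),-(z+3\delta))\le\tau\le7\},&p_1&=\tau,\\
Y_2&=[-1,1]\times[-2,2],&p_2&=\tau z .
\end{aligned}
$$

The recourse function $r_1$ has a convex kink at $-3\delta$, while $r_2(x)=-2|x|$. The format does not depend on $\delta$, and we may take $\kappa=3$ and $G=\Delta=6$. For $\varepsilon=\frac14$, Theorem 3.5 gives $O(\log(1/\delta))$ evaluations.

**Proposition 4.1.** *On Example 1, every safe-step method with nondecreasing $\mu_t$ needs at least $1/(11\delta)$ evaluations to reach a $(\frac14,\delta)$-KKT point.*

*Proof.* Suppose that $(x,y)$ satisfies the first line of (2.2) and that $x>-1+\delta$. Then $z_1,z_2>-1$. Second-stage stationarity gives:

- $\lambda_1\ge-1$, with $\lambda_1\ge3$ if $z_1>-3\delta$;
- $\lambda_2\ge-2$, with $\lambda_2\ge2$ if $z_2<0$.

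Since $|z_1-z_2|\le2\delta$, either $z_1>-3\delta$ or $z_2<0$. Hence $(\lambda_1+\lambda_2)/2\ge\frac12$. As $\hat N_X(x)\subset[0,\infty)$, the first-stage residual is at least $\frac12$. The method must therefore reach $x\le-1+\delta\le-\frac56$.

If $x_t>0$ and $\mu_t\le1/(3\delta)$, then $z_1\ge-3\delta$ and $z_2=\min(1,x_t+1/\mu_t)>3\delta$. So $x_{t+1}>0$. The iterates thus stay positive until $\mu_t$ exceeds $1/(3\delta)$. From then on, each step has length at most $\kappa/\mu_t<9\delta$. At least $5/(54\delta)\ge1/(11\delta)$ steps are needed. ∎

### Example 2 (The rate is sharp for safe steps)

Let $0<\varepsilon\le\frac18$ and $0<\delta\le\varepsilon^2$. Choose the acute angle $\phi$ with $\sin\phi=2\varepsilon$, and put $u_1=(\sin\phi,-\cos\phi)$ and $u_2=(\sin\phi,\cos\phi)$. Define

$$
X=[-2,2]^2,\qquad x_0=(1,0),\qquad Y_i=\{z\in X,\ |\langle u_i,z\rangle|\le\tau\le3\},\qquad p_i=\tau .
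$$

The recourse functions are the distances to two lines through the origin. The format is fixed, and we may take $\kappa=1$, $G=2$ and $\Delta=3$.

**Proposition 4.2.** *On Example 2, every safe-step method needs at least $\ln(1/\delta)/(32\varepsilon^2)$ evaluations to reach an $(\varepsilon,\delta)$-KKT point.*

*Proof.* Write $x=(x^1,x^2)$, and let $S=\{\|x\|\le1,\ |x^2|\le x^1\tan\phi\}$. For $x\in S$, the projection of $x$ onto either line lies in $S$. Its first coordinate is at least

$$
x^1\cos2\phi\cos\phi\ge(1-12\varepsilon^2)x^1 .
$$

Each $z_i$ returned by an evaluation lies between $x$ and its projection onto the $i$th line. By convexity, $x_t\in S$ and

$$
x_t^1\ge(1-12\varepsilon^2)^t\ge e^{-16\varepsilon^2t}.
$$

Now suppose that $x\in S$, that $x^1\sin\phi>\delta$, and that the first line of (2.2) holds. The points $z_i$ are interior to $X$, so $\lambda_i=c_iu_i$, with $c_i=1$ whenever $\langle u_i,z_i\rangle>0$. Since $\langle u_1+u_2,x\rangle>2\delta$, at least one $c_i$ equals $1$. Also $\hat N_X(x)=\{0\}$. The first-stage residual is then at least $\frac12\sin2\phi>\varepsilon$.

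An $(\varepsilon,\delta)$-KKT point in $S$ therefore has $x^1\le\delta/(2\varepsilon)\le\sqrt\delta$. Comparing this with the lower bound on $x_t^1$ proves the claim. ∎

## 5 Conclusions

For semialgebraic two-stage problems with a descent solver and bounded second-stage multipliers, quadratic penalty smoothing costs only a logarithmic factor in the number of evaluations. For safe-step methods, the worst-case rate in $\varepsilon$ and $\delta$ is already attained by the problem of intersecting two lines, and it cannot be achieved with a nondecreasing penalty.

The result concerns rates. The parameters in (3.1) were chosen to simplify the proof, and the constant in Theorem 3.5 is far too large to predict running times on actual grids. The theorem assumes exact stationary points of the subproblems, and it does not bound the work inside the second-stage solver. It remains open whether the constant can be made moderate for SCACOPF, and whether extrapolation can improve the factor $\varepsilon^{-2}$ while keeping the logarithm.

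## Appendix A: Proof of Lemma 2.2

Write $E_\theta$ for the set in the lemma. Its number of components is bounded by (F1). If $[a,b]\subset E_\theta$, monotonicity gives

$$
\theta\ln(b/a)\le\int_a^b|\varphi'|\,dt\le2 .
$$

Let $\Theta(\theta)$ be the supremum of $1$ and of all such ratios $b/a$, over all members of the family. It is finite by this inequality, semialgebraic by (F1), and nonincreasing. By (F4), $\Theta(\theta)\le\theta^{-m}$. Hence $\ell(E_\theta)\le c\ln(1/\theta)$ for all $\theta\in(0,\frac12]$.

Apply the layer-cake formula to $t|\varphi'(t)|$ with the measure $dt/t$, and use $\ln(1/\tau)\le\tau^{-1/2}$:

$$
\int_{I\setminus E_\theta}|\varphi'|\,dt\le\int_0^\theta\ell(E_\tau)\,d\tau\le c\int_0^\theta\tau^{-1/2}\,d\tau=2c\sqrt\theta .
$$

Enlarging $c$ completes the proof. ∎

## References

1. J. Wang and C. G. Petra. A simplified nonsmooth nonconvex bundle method with applications to security-constrained ACOPF problems. arXiv:2203.17215, 2022.
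2. J. Wang and C. G. Petra. A sequential quadratic programming algorithm for nonsmooth problems with upper-$C^2$ objective. *SIAM J. Optim.* 33, 2023.
3. H. Li and Y. Cui. A decomposition algorithm for two-stage stochastic programs with nonconvex recourse. arXiv:2204.01269, 2022.
4. Y. Lou, X. Luo, A. Wächter and E. Wei. A decomposition framework for nonlinear nonconvex two-stage optimization. arXiv:2501.11700, 2025.
5. K. Sun and X. A. Sun. A two-level distributed algorithm for nonconvex constrained optimization. *Comput. Optim. Appl.* 84, 2023.
6. S. Zuo, Q. Lin, W. Liu and Y. Xu. First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization. arXiv:2611.19887, 2026.
7. E. G. Birgin and J. M. Martínez. Augmented Lagrangian method with nonmonotone penalty parameters for constrained optimization. *Comput. Optim. Appl.* 51, 2012.
8. J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
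9. G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
10. E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
11. D. Davis and L. Jiang. A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064, 2022.
12. S. Kong and A. S. Lewis. Lipschitz minimization and the Goldstein modulus. arXiv:2405.12655, 2024.
13. I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47, 1974.
14. S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
15. A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.
16. K. Kurdyka, T. Mostowski and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.
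17. Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.
18. R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.
19. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
20. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
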